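# Sharp Bounds on the Efficiency Cost of Model-Free Covariate Adjustment in Latent Normal and Nonparanormal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment of a marginal treatment effect can rest on a joint model for outcome and covariates, as in nonparanormal adjusted marginal inference (NAMI). It can also be model-free, leaving their dependence unspecified. The first approach can be more precise, while the second remains valid when the dependence model is wrong. We determine how much asymptotic precision is at stake.

Suppose that, in each arm, the outcome is a monotone function of a log-concave prognostic score plus normal noise, and that censoring is independent of outcome and covariates. We prove that the model-free variance bound is at most $\kappa=1.2984\ldots$ times the bound for an analyst who knows the score functions exactly, but not the covariate distribution. The constant is sharp. It applies to every marginal model and smooth estimand, to continuous, binary, ordinal, and survival outcomes, and to arbitrarily different scores in the two arms.

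For NAMI with continuous covariates, $\kappa$ is also the exact worst case when treatment affects neither outcome nor censoring. Model-free adjustment therefore has Pitman efficiency above 77%. For uncensored continuous outcomes with the usual links, the figure exceeds 99%. Under arbitrary marginal and predictive effects, with unrestricted covariate margins, the worst-case variance ratio is exactly 3 for one covariate and infinite for two.

*Keywords:* covariate adjustment, semiparametric efficiency, Gaussian copula, predictive covariate, transformation model, randomized trial.

## 1. Introduction

The primary result of a randomized trial is usually a comparison of two marginal outcome distributions. Baseline covariates can sharpen this comparison, but entering them into a logistic or Cox regression changes the parameter being estimated. Methods that keep the marginal parameter fall into two groups.

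The first group uses randomization and a model for the two margins, and assumes nothing about how the outcome depends on the covariates. We call such methods *model-free*. Augmented estimating equations are the main example (Zhang et al. 2008; Lu and Tsiatis 2008; Ye et al. 2024). They agree with the regulatory preference for adjustment that adds few assumptions (FDA 2023).

The second group models the joint distribution. In NAMI, Dandl and Hothorn (2025) link a marginal transformation model to the covariates through a Gaussian copula. Wüthrich and Hothorn (2026) let this copula depend on treatment, so that covariates can be predictive as well as prognostic. They compare their estimator with the unadjusted one and leave the comparison with augmentation open. That comparison decides whether the copula assumption is worth its risk.

So far the evidence has been mainly numerical. Across 20 trials, Wüthrich et al. (2026) found similar precision for NAMI and a covariate-adjusted log-rank analysis. Outside clinical trials, Prokhorov and Schmidt (2009) characterize when a copula is redundant for marginal parameters. Medovikov et al. (2024) derive the efficiency bound under an unknown copula and compare it numerically with the full likelihood. These works give no bound on the gap that holds over all marginal models.

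This work provides such bounds, with sharp constants, under censoring that is independent of outcome and covariates within arms. We show that:

1. In a latent normal model with log-concave prognostic scores, knowing these scores reduces the variance bound by a factor of at most $\kappa\approx1.298$.
2. For NAMI with continuous covariates, $\kappa$ is the largest possible Pitman efficiency relative to optimal model-free adjustment.
3. Away from the null hypothesis, the largest possible ratio for NAMI is 3 with one continuous covariate of unrestricted distribution. It is infinite with two. Predictive effects produce both extremes.

The resulting guarantee $1/\kappa\approx0.770$ is of the same kind as the bound $0.864$ of Hodges and Lehmann (1956) for the Wilcoxon test.

We build on the description of model-free estimators by Zhang et al. (2008), and on the Gaussian copula scores of Klaassen and Wellner (1997) and Segers et al. (2014). The main inequality is proved along the heat flow. It uses the calculus of Bakry and Émery (1985), in the form developed for Gaussian convolutions by Klartag and Putterman (2023). The additional ingredient is an energy whose weights are tangent to the solution of a Riccati equation.

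We start with an example and then define the variances to be compared. Next we state the bounds, give an estimator that approaches the model-free variance, and specialize to the common outcome types. All proofs are in the Appendix.

## 2. Motivating example

Consider a balanced trial with a continuous outcome and a marginal proportional odds model. Let treatment have no effect. Let the covariates follow a Gaussian copula with the outcome and explain a fraction $R^2=0.5$ of its latent variance. The formulas of Appendix B give the following variances for the log-odds ratio.

| Analysis | Asymptotic variance of $\sqrt n\,\hat\tau$ |
|---|---|
| Unadjusted | 12.00 |
| Unadjusted score with optimal augmentation | 6.21 |
| Best model-free analysis | 6.12 |
| NAMI | 6.09 |

Adjustment halves the variance, and almost none of the gain requires the copula.

Now take two independent, equally important covariates, and let treatment reverse their association with the outcome. No model-free analysis improves on the value 12, whereas the NAMI variance tends to zero as $R^2\to1$. The same assumption can thus be almost worthless or arbitrarily valuable.

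## 3. Methods

### 3.1. Marginal models and censoring

Let $W\in\{0,1\}$ denote treatment, with $\pi_w=P(W=w)>0$. The covariate vector $X$ is independent of $W$. The outcome $Y$ is real-valued, with ordered categories coded as numbers. We write $F_w$, $E_w$, and $\|\cdot\|_w$ for its distribution function, the expectation, and the $L^2$ norm in arm $w$.

A *marginal model* is a set of pairs $(F_0,F_1)$. We require that its scores form a linear space $\mathcal S$ of pairs $s=(s_0,s_1)$ of centered, square-integrable functions of $Y$. The estimand $\tau$ must have a linear derivative $\dot\tau(s)$. The leading example is the transformation model

$$F_w(y)=G\big(h(y)-\tau w\big).\tag{1}$$

Here $G$ has a positive, absolutely continuous, log-concave density. The function $h$ ranges over the monotone elements of a linear space containing the constants.

Censoring is described by a variable $C$ that is **independent of $(X,Y)$ given $W$**. When $C=c$, we learn the indicators $1(Y\le y)$ for all $y$ in a set $\mathcal Y_c$. These generate a $\sigma$-field $\mathcal G_c$. This covers complete observation, left-, right-, and interval-censoring, and missing outcomes.

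A score of the joint distribution is a pair $g=(g_0,g_1)$ of centered, square-integrable functions of $(X,Y)$. It induces marginal scores $s(g)_w=E_w[g_w\mid Y]$. Its Fisher information, and the variance bound of a model with score space $\mathcal T$, are

$$I(g)=\sum_w\pi_w\int\big\|E_w[g_w\mid X,\mathcal G_c]\big\|_w^2\,P(C\in dc\mid W=w),\qquad V(\mathcal T)=\sup_{g\in\mathcal T}\frac{\dot\tau(s(g))^2}{I(g)},\tag{2}$$

with $0/0=0$ (van der Vaart 1998, Chapter 25). In a regular parametric model, $V$ is the entry for $\tau$ of the inverse Fisher information. Scores for the distribution of $C$ are orthogonal to those above and can be ignored.

The model-free bound $V_{\rm free}$ corresponds to

$$\mathcal T_{\rm free}=\big\{g:\ E_0[g_0\mid X]=E_1[g_1\mid X],\ \ s(g)\in\mathcal S\big\}.$$

Without censoring, every regular, asymptotically linear model-free estimator has an influence function $\varphi(Y,W)+(W-\pi_1)a(X)$, where $\varphi$ is an influence function in the marginal model (Zhang et al. 2008). Its inner product with any $g\in\mathcal T_{\rm free}$ is $\dot\tau(s(g))$. Its variance is therefore at least $V_{\rm free}$.

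### 3.2. Latent normal and nonparanormal models

We compare the bounds at distributions satisfying

$$P(Y\le y\mid X,W=w)=\Phi\big(\zeta_w(y)-m_w(X)\big),\tag{3}$$

with $\zeta_w$ nondecreasing. Equivalently, $Y\le y$ exactly when $m_w(X)+\varepsilon\le\zeta_w(y)$, where $\varepsilon$ is independent standard normal noise. We call $m_w(X)$ the *prognostic score* in arm $w$. Predictive effects correspond to a nonconstant difference $m_1-m_0$.

The nonparanormal model of Wüthrich and Hothorn (2026) with continuous covariates is a special case. The normal scores $U_j=h_j(X_j)$ and a standardized latent outcome $Z$ are jointly normal in each arm. The correlation matrices $\Sigma(w)$ are nonsingular and share their covariate block. Then $m_w$ is linear in $U$, so $m_w(X)$ is normal. We write $R(w)^2$ for the fraction of the variance of $Z$ explained by $U$.

We use three model-based benchmarks, each with the same marginal model as $V_{\rm free}$. Their score spaces are given in (A.3) and (B.2).

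**Known regression, $V_{\rm reg}$:** model (3) holds with known functions $m_0$ and $m_1$, and the covariate distribution is unrestricted. As in marginalized regression (Heagerty 1999), $\zeta_w$ is determined by the requirement that (3) average to $F_w$.

**Oracle, $V_{\rm orac}$:** the covariate distribution is known as well. Only $(F_0,F_1)$ remains unknown.

**Nonparanormal model, $V_{\rm NAMI}$:** both correlation matrices are unknown, and the covariate margins are continuous and otherwise unrestricted.

The *null configuration* is model (1) with $\tau=0$, $m_0=m_1$, and the same censoring distribution in both arms. Variance ratios at this configuration are Pitman efficiencies. They describe trials whose marginal and predictive effects are of order $n^{-1/2}$.

### 3.3. Efficiency bounds

Define

$$\kappa=\max_{x>0}\Big(1+\frac1x\Big)\big(1-e^{-x}\big)=1.2984\ldots\tag{4}$$

The maximizer $x_*\approx1.7933$ solves $e^x=1+x+x^2$.

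**Theorem 1.** *Value of knowing the prognostic scores.*

*Assume (3), and let each of $m_0(X)$ and $m_1(X)$ have a log-concave density or be constant. For every marginal model, estimand, allocation, and censoring mechanism of Section 3.1,*

$$V_{\rm reg}\le V_{\rm free}\le\kappa\,V_{\rm reg}.$$

*The constant $\kappa$ cannot be reduced. Without log-concavity, no finite constant suffices.*

The theorem does not restrict the size of the treatment effect, the difference $m_1-m_0$, or the number of covariates. Its assumption holds in the nonparanormal model, and for linear predictors in any log-concave covariate vector.

The nonparanormal model also ties the regression function to the covariate distribution, so $V_{\rm NAMI}$ can be smaller than $V_{\rm reg}$. At the null configuration this link carries no information about $\tau$.

**Theorem 2.** *Pitman efficiency of NAMI.*

*Assume the nonparanormal model with continuous covariates at the null configuration, and let $R^2=R(0)^2=R(1)^2$. For every outcome type and censoring mechanism of Section 3.1,*

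$$V_{\rm orac}\le V_{\rm NAMI}\le V_{\rm free}\le\min\{\kappa,\ 1+R^2/2\}\;V_{\rm orac}.$$

*The supremum of $V_{\rm free}/V_{\rm NAMI}$ over the links $G$ in (1) and over $R^2<1$ equals $\kappa$. This already holds for one covariate, linear $h$, and an uncensored continuous outcome.*

Since the upper bound refers to the oracle, it covers every correctly specified version of NAMI. This includes versions without predictive parameters and versions with parametric covariate margins.

**Theorem 3.** *Efficiency of NAMI under arbitrary marginal and predictive effects.*

*Assume the nonparanormal model with continuous covariates and any marginal model. Let $R^2=\max_wR(w)^2$.*

*(a) For uncensored outcomes and any number of covariates,*

$$V_{\rm free}\le\Big(1+\frac{R^2}{3(1-R^2)}\Big)V_{\rm NAMI}.$$

*(b) For one covariate, with or without censoring, $V_{\rm free}\le3\,V_{\rm NAMI}$. The constant 3 cannot be reduced, even within model (1).*

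*(c) For two covariates and every $R^2<1$, there is a balanced trial with an uncensored continuous outcome, logistic $G$, and $\tau=0$ in which*

$$\frac{V_{\rm free}}{V_{\rm NAMI}}\ge\frac{R^4}{48\pi(1-R^2)}.$$

The examples in (b) and (c) have $m_1=-m_0$. For Cohen's $d$, Wüthrich and Hothorn (2026) found that adjustment gains nothing in this configuration. For the log-odds ratio, the same configuration can give NAMI an unlimited advantage. By (a), this requires very strong covariates: when $R^2\le1/2$, the ratio is at most $4/3$.

### 3.4. A model-free estimator

Consider model (1) with a finite basis expansion $h(y)=\mathbf a(y)^\top\vartheta$. Let the outcome be right-censored at $C\le y^*\le\infty$, with $P(C=y^*\mid W=w)>0$ in both arms. Complete observation is the case $C=\infty$. The estimator is computed in three steps.

1. Choose finitely many covariate strata and a grid $y_1<\dots<y_q\le y^*$. Require $0<F_0(y_1)<\dots<F_0(y_q)<1$, and that the vectors $(\mathbf a(y_j),-w)$ span the parameter space.
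2. Compute the Kaplan–Meier estimate in each arm and stratum. Average over strata with the pooled stratum frequencies to obtain $\hat F_w$ (cf. Murray and Tsiatis 1996).
3. Regress $G^{-1}(\hat F_w(y_j))$ on $(\mathbf a(y_j),-w)$ by generalized least squares, using the estimated covariance matrix. The last coefficient is $\hat\tau$.

**Theorem 4.** *Approaching the model-free bound.*

*In this setting, suppose that every interval cut out by the grid has positive probability in each arm and stratum. Whatever the dependence between $X$ and $Y$, $\sqrt n(\hat\tau-\tau)$ is asymptotically centered normal, with a consistently estimable variance.*

*Under the assumptions of Theorem 1, the positivity condition holds. Moreover, for each $\delta>0$ there are a grid and strata for which the asymptotic variance is at most $(1+\delta)V_{\rm free}$.*

### 3.5. Specific model applications

#### Continuous outcomes

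The usual links are far from the worst case.

**Corollary 1.** *Probit, logit, and complementary log-log links.*

*In the setting of Theorem 2, let the outcome be continuous and uncensored. For every $R^2<1$, the ratio $V_{\rm free}/V_{\rm NAMI}$ equals 1 for the probit link. It is below $1.007$ for the logit link and below $1.002$ for the complementary log-log link.*

The last figure uses the numerical values of two one-dimensional integrals.

#### Ordinal and binary outcomes

The upper bounds in Theorems 1–3 hold for any number of categories and any category probabilities. For binary outcomes, they cover the risk difference and the risk ratio as well as the odds ratio, because all are smooth functions of $(F_0,F_1)$.

#### Survival outcomes

Theorem 1 applies to marginal hazard ratios and, with unrestricted margins, to contrasts of survival probabilities or restricted means. For orientation, the median $R^2$ in the trials of Wüthrich et al. (2026) was $0.06$. At that value, the bound of Theorem 2 is $1.03$.

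## 4. Discussion

We compared joint modeling with model-free adjustment in the situation most favorable to the former, namely when the joint model is true. For local alternatives and continuous covariates, dropping the Gaussian copula increases the required sample size by less than 30%. For uncensored continuous outcomes and the usual links, the increase is below 1%. In these settings, a model-free primary analysis can be combined at limited cost with a nonparanormal description of prognostic and predictive effects.

Large advantages are possible, and Theorem 1 identifies their source. Knowing the regression function is worth at most $\kappa$. Any gain beyond that factor depends on the assumed link between the regression function and the covariate distribution.

The results have four limitations. They are asymptotic, and fine stratification is impractical in small trials. They concern the best model-free analysis, which can be better than augmenting a fixed unadjusted score, as Section 2 shows. They require censoring to be independent of the covariates. Finally, the nonparanormal model with discrete covariates is generally not of the form (3) and is not covered.

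## References

Andersen PK, Borgan Ø, Gill RD, Keiding N (1993). *Statistical Models Based on Counting Processes*. Springer.

Bakry D, Émery M (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 177–206.

Bobkov SG (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* 27, 1903–1921.

Dandl S, Hothorn T (2025). Nonparanormal adjusted marginal inference. arXiv:2503.01657.

FDA (2023). *Adjusting for Covariates in Randomized Clinical Trials for Drugs and Biological Products*. Guidance for Industry.

Heagerty PJ (1999). Marginally specified logistic-normal models for longitudinal binary data. *Biometrics* 55, 688–698.

Hodges JL, Lehmann EL (1956). The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics* 27, 324–335.

Janson S (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

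Klaassen CAJ, Wellner JA (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3, 55–77.

Klartag B, Putterman E (2023). Spectral monotonicity under Gaussian convolution. *Annales de la Faculté des Sciences de Toulouse* 32, 939–967.

Lu X, Tsiatis AA (2008). Improving the efficiency of the log-rank test using auxiliary covariates. *Biometrika* 95, 679–694.

Medovikov I, Panchenko V, Prokhorov A (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Murray S, Tsiatis AA (1996). Nonparametric survival estimation using prognostic longitudinal covariates. *Biometrics* 52, 137–151.

Prékopa A (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Prokhorov A, Schmidt P (2009). Likelihood-based estimation in a panel setting: robustness, redundancy and validity of copulas. *Journal of Econometrics* 153, 93–104.

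Robins JM, Rotnitzky A (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Segers J, van den Akker R, Werker BJM (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Annals of Statistics* 42, 1911–1940.

van der Vaart AW (1998). *Asymptotic Statistics*. Cambridge University Press.

Wüthrich L, Baillie M, Dandl S (2026). Randomization-based nonparanormal adjusted marginal inference. arXiv:2611.22542.

Wüthrich L, Hothorn T (2026). Joint estimation of marginal and heterogeneous treatment effects. arXiv:2605.23691.

Ye T, Shao J, Yi Y (2024). Covariate-adjusted log-rank test: guaranteed efficiency gain and universal applicability. *Biometrika* 111, 691–705.

Zhang M, Tsiatis AA, Davidian M (2008). Improving efficiency of inferences in randomized clinical trials using auxiliary covariates. *Biometrics* 64, 707–715.

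## A. Proof of Theorem 1

### Scores of the latent normal model

Fix an arm and drop its index. Let $M=m(X)$ be log-concave, let $T=M+\varepsilon$ have density $p$, and let $\phi$ be the standard normal density. The quantities in (2) depend on $g$ only through $E[g\mid X,Y]$. We may therefore allow scores to be functions of $(X,T)$.

For centered $s\in L^2(p)$, define

$$b_s(x)=\frac1{p(x)}\int_x^\infty s\,p,\qquad Ds=b_s(T)\,\varepsilon-b_s'(T).\tag{A.1}$$

**Lemma 1.** *Changing the margin at fixed dependence.*

*The map $D$ is linear and bounded. It satisfies $E[Ds\mid T]=s$, $E[Ds\mid X]=0$, and*

$$\|Ds\|^2=\|b_s\|^2+\|b_s'\|^2,\qquad E[Ds\,1(T\le\zeta)\mid X]=-b_s(\zeta)\,\phi(\zeta-M).\tag{A.2}$$

*Moreover, $E[Ds\mid X,\mathcal G_c]$ depends on $s$ only through $E[s\mid\mathcal G_c]$.*

*Proof.* Write $b=b_s$ and $\ell=p'/p$. Then $\ell(T)=-E[\varepsilon\mid T]$ and $\ell'(T)=\operatorname{Var}(\varepsilon\mid T)-1$. Convolution preserves log-concavity (Prékopa 1973), so $\ell'\le0$. Since $s=-b'-\ell b$,

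$$Ds=s(T)+b(T)\big(\varepsilon-E[\varepsilon\mid T]\big).$$

Hence $E[Ds\mid T]=s$ and $\|Ds\|^2\le\|s\|^2+\|b\|^2$.

A log-concave density satisfies $\operatorname{Var}a(T)\le C_p\|a'\|^2$ for some finite $C_p$ (Bobkov 1999). For smooth, compactly supported $a'$, we get $E[ba']=E[sa]\le C_p^{1/2}\|s\|\|a'\|$. Thus $\|b\|^2\le C_p\|s\|^2$, and $D$ is bounded.

Given $X$, we have $Ds\cdot\phi(T-M)=-\partial_T\{b(T)\phi(T-M)\}$. Integrating gives $E[Ds\mid X]=0$ and the second identity in (A.2). The first is the Gaussian identity $E(\varepsilon b-b')^2=Eb^2+Eb'^2$, applied conditionally on $X$. It follows by Hermite expansion.

Finally, let $E[s\mid\mathcal G_c]=0$. Then $b(\zeta(y))=0$ for each $y\in\mathcal Y_c$ with $\zeta(y)$ finite. By (A.2), $Ds$ integrates to zero over every set $\{X\in B,\,Y\le y\}$ with $y\in\mathcal Y_c\cup\{\infty\}$. These sets are closed under intersection and generate $\sigma(X,\mathcal G_c)$. Hence $E[Ds\mid X,\mathcal G_c]=0$. ∎

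Consider a path with fixed $m_w$, covariate score $u(X)$, and marginal scores $s\in\mathcal S$. Differentiating $F_w(y)=E\,\Phi(\zeta_w(y)-m_w(X))$ gives

$$\dot\zeta_w(y)=-b_{s_w-E_w[u\mid T]}\big(\zeta_w(y)\big).$$

Comparison with (A.2) shows that the scores defining $V_{\rm reg}$ are

$$g_w=u+D\big(s_w-E_w[u\mid T]\big),\qquad s\in\mathcal S,\tag{A.3}$$

with $u$ centered and square-integrable. The oracle scores are those with $u=0$.

### The main inequality

**Lemma 2.** *Comparison with an arbitrary change of dependence.*

*If $v(X,T)$ is square-integrable and $E[v\mid X]=0$, then $\big\|D\,E[v\mid T]\big\|^2\le\kappa\|v\|^2$.*

*Proof.* Replacing $v$ by $E[v\mid M,T]$ preserves $E[v\mid T]$ and the centering, and does not increase the norm. Since $D$ is bounded, it suffices to treat the dense class

$$v=\sum_{k=1}^Kq_k(M)\,\mathrm{He}_k(\varepsilon),$$

where the $q_k$ are bounded and the $\mathrm{He}_k$ are the monic Hermite polynomials. Then $\|v\|^2=\sum_kk!\,Eq_k^2$.

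*Interpolation.* For $0<t\le1$, let $T_t=M+\sqrt t\,\varepsilon$ have density $p_t$, and put $\ell=p_t'/p_t$. Norms and inner products at time $t$ refer to $L^2(p_t)$. Define

$$e_{k,t}(x)=E[q_k(M)\mathrm{He}_{k-1}(\varepsilon)\mid T_t=x],\qquad b_t=\sum_kt^{(k+1)/2}e_{k,t},\qquad f_t=\sum_kk\,t^{(k-1)/2}e_{k,t}.$$

Jensen's inequality and orthogonality give

$$\int_0^1\|f_t\|^2\,dt\le\sum_kk^2(k-1)!\,Eq_k^2\int_0^1t^{k-1}dt=\|v\|^2.\tag{A.4}$$

Let $\nu_{k,t}(x)=E[q_k(M)\,t^{-1/2}\phi((x-M)/\sqrt t)]$. Then

$$b_tp_t=\sum_kt^k(-\partial_x)^{k-1}\nu_{k,t},\qquad f_tp_t=\sum_kk\,t^{k-1}(-\partial_x)^{k-1}\nu_{k,t}.$$

In particular, $-(b_1p_1)'=E[v\mid T]\,p_1$, so $b_1=b_{E[v\mid T]}$. Both $p_t$ and $\nu_{k,t}$ solve the heat equation $\partial_t=\frac12\partial_x^2$. Therefore

$$\partial_tb=\tfrac12b''+\ell b'+f.\tag{A.5}$$

Since $\ell=-t^{-1/2}E[\varepsilon\mid T_t]$, the same formulas give $\|b_t\|=O(t)$ and $\|b_t'\|=O(\sqrt t)$ as $t\to0$.

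All functions below, and their derivatives, are polynomials in conditional moments $E[q(M)\varepsilon^j\mid T_t=x]$ with bounded $q$. For $t\in[t_0,1]$, Jensen's inequality bounds their products with $p_t$ by a multiple of $E[(1+|x-M|)^N\phi(x-M)]$ for some $N$. This bound is integrable in $x$, which justifies differentiation under the integral and integration by parts.

*Energy identities.* Let $Lb=-b''-\ell b'$, so that $\langle a,Lb\rangle=\langle a',b'\rangle$. From (A.5) and $\partial_tp_t=\frac12p_t''$,

$$\frac d{dt}\|b\|^2=2\langle f,b\rangle-\langle b,Lb\rangle.$$

The derivative $b'$ satisfies (A.5) with $f$ replaced by $f'+\ell'b'$. The same computation gives

$$\frac d{dt}\|b'\|^2=2\langle f,Lb\rangle+2\langle\ell'b',b'\rangle-\|b''\|^2.$$

From $(Lb)'=Lb'-\ell'b'$ we obtain Bochner's identity $\|Lb\|^2=\|b''\|^2-\langle\ell'b',b'\rangle$. Since $p_t$ is log-concave, $\ell'\le0$, and so

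$$\frac d{dt}\|b'\|^2\le2\langle f,Lb\rangle-\|Lb\|^2.$$

*Choice of weights.* The function $\Psi(t,\lambda)=\lambda/(1-e^{-t\lambda})$ solves

$$\partial_t\Psi+\Psi^2-\lambda\Psi=0.$$

Let $\alpha(t)+\beta(t)\lambda$ be the tangent to $\Psi(t,\cdot)$ at $\lambda=x_*$. With $x=tx_*$,

$$\beta(t)=\frac{1-e^{-x}-xe^{-x}}{(1-e^{-x})^2}.$$

The inequalities $e^x\ge1+x$ and $e^{-x}\ge1-x$ give $0\le\beta\le1$. Also $\alpha(t)=O(1/t)$. By (4), $\Psi(1,\lambda)\ge(1+\lambda)/\kappa$ with equality at $x_*$. Hence $\alpha(1)=\beta(1)=1/\kappa$.

Substituting the tangent into the differential equation gives

$$\dot\alpha+\dot\beta\lambda+(\alpha+\beta\lambda)^2-\lambda(\alpha+\beta\lambda)=-\beta(1-\beta)(\lambda-x_*)^2.\tag{A.6}$$

Indeed, the left side is quadratic in $\lambda$ with leading coefficient $\beta^2-\beta$. Its value and slope vanish at $x_*$, by the equation for $\Psi$ and its derivative in $\lambda$.

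*Conclusion.* Put $\mathcal E(t)=\alpha\|b\|^2+\beta\|b'\|^2$. The energy identities, the inequality $2\langle f,a\rangle\le\|f\|^2+\|a\|^2$, and the coefficients in (A.6) give

$$\begin{aligned}\dot{\mathcal E}&\le\dot\alpha\|b\|^2+(\dot\beta-\alpha)\langle b,Lb\rangle-\beta\|Lb\|^2+2\langle f,\alpha b+\beta Lb\rangle\\&\le\|f\|^2-\beta(1-\beta)\,\|Lb-x_*b\|^2\;\le\;\|f\|^2.\end{aligned}$$

Since $\mathcal E(0+)=0$, (A.4) yields $\mathcal E(1)\le\|v\|^2$. By (A.2), $\mathcal E(1)=\|D\,E[v\mid T]\|^2/\kappa$. ∎

### The variance bounds

The scores (A.3) lie in $\mathcal T_{\rm free}$, so $V_{\rm reg}\le V_{\rm free}$.

Conversely, take $g\in\mathcal T_{\rm free}$. Put $u=E_w[g_w\mid X]$ and $s=s(g)$, and let $g^\circ$ be the score (A.3) with this $u$ and $s$. It has the same value of $\dot\tau$ as $g$.

Fix $w$ and $c$, and set $v=E_w[g_w\mid X,\mathcal G_c]-u$. Then $E_w[v\mid X]=0$. The functions $E_w[v\mid T]$ and $s_w-E_w[u\mid T]$ have the same conditional expectation given $\mathcal G_c$. By Lemma 1,

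$$E_w[g_w^\circ\mid X,\mathcal G_c]=u+E_w\big[D\,E_w[v\mid T]\,\big|\,X,\mathcal G_c\big].$$

The two terms are orthogonal. By Lemma 2, the squared norm of their sum is at most

$$\|u\|^2+\kappa\|v\|_w^2\le\kappa\,\big\|E_w[g_w\mid X,\mathcal G_c]\big\|_w^2.$$

The score $g^\circ$ does not depend on $c$. Averaging over $w$ and $c$ therefore gives $I(g^\circ)\le\kappa I(g)$, and hence $V_{\rm free}\le\kappa V_{\rm reg}$.

### Centering at the null configuration

At the null configuration, the marginal scores have the form $(\eta,\eta+\dot\tau\psi)$. Here $\eta$ is a score for $h$ and $\psi$ is the shift score. Because $h$ has a free intercept, $\psi$ is itself a score for $h$.

Let $\bar g=\pi_0g_0+\pi_1g_1$. In each of our models, the centered pair

$$g_w-\bar g=(w-\pi_1)(g_1-g_0)\tag{A.7}$$

is again a score. It has the same $\dot\tau$ and covariate score zero. Both arms have the same distribution, so $I(g)=I(\bar g,\bar g)+I(g-\bar g)$. Only centered pairs therefore matter in (2).

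In particular, $V_{\rm reg}=V_{\rm orac}$ at the null configuration. Sharpness of $\kappa$ in Theorem 1 thus follows from sharpness in Theorem 2, proved below.

### Failure without log-concavity

Take an uncensored binary outcome at the null configuration, with $P(Y=0\mid X)=\Phi(A)$ and $A=\zeta(0)-M$. In (A.7), $g_1-g_0=a(X)\{1(Y=0)-\Phi(A)\}$ for some function $a$.

Let $\omega=\Phi(1-\Phi)/\phi$. By the Cauchy–Schwarz inequality, the model-free supremum in (2) is attained at constant $a$. With known regression, $a$ is proportional to $1/\omega(A)$. Hence

$$\frac{V_{\rm free}}{V_{\rm reg}}=\frac{E[\phi(A)\omega(A)]\;E[\phi(A)/\omega(A)]}{(E\phi(A))^2}.$$

Let $A$ take the values $0$ and $x$, with $\phi(0)P(A=0)=\phi(x)P(A=x)$. The ratio is then at least $\omega(0)/(4\omega(x))$, which tends to infinity with $x$. ∎

## B. Proofs for the nonparanormal model

### Scores and Hermite expansions

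Fix an arm, and write $r=R(w)^2$, $Z=\sqrt{1-r}\,T$, and $\xi=(U,Z)$. Let $H_k=\mathrm{He}_k/\sqrt{k!}$. Let $\Pi_k$ be the projection onto the Hermite component of degree $k$ in $L^2(\xi)$. We use two standard facts (Janson 1997):

- The projections $\Pi_k$ commute with conditioning on a subvector of $\xi$.
- For standard normal variables $A$ and $B$, jointly normal with correlation $\rho$, we have $E[H_k(A)\mid B]=\rho^kH_k(B)$.

Changing the margin of $\xi_i$ in direction $s$, with the copula fixed, has score

$$D_is=b(\xi_i)\,(\Sigma(w)^{-1}\xi)_i-b'(\xi_i),\qquad b(x)=\phi(x)^{-1}\int_x^\infty s\phi.$$

For the outcome coordinate, this is the operator $D$ of (A.1). Integration by parts gives $E[f\,D_is]=E[b(\xi_i)\,\partial_if]$ for polynomials $f$.

For $s=H_k$ we have $b=H_{k-1}/\sqrt k$. The normal variable $e_i=(\Sigma(w)^{-1}\xi)_i-\xi_i$ is independent of $\xi_i$. For the outcome, it has variance $r/(1-r)$. Thus

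$$D_iH_k=H_k(\xi_i)+\frac{e_iH_{k-1}(\xi_i)}{\sqrt k},\qquad\|DH_k\|^2=A_k:=1+\frac r{k(1-r)}.\tag{B.1}$$

In particular, $D_i$ preserves the Hermite degree.

The scores defining $V_{\rm NAMI}$ are

$$g_w=Ds_w+\sum_jD_ju_j+\chi_w,\qquad s\in\mathcal S.\tag{B.2}$$

The covariate margin scores $u_j$ are arbitrary and common to both arms. The terms $\chi_w$ are scores for the correlation matrices and have degree 2. By Lemma 1, $s_w$ may be replaced by any square-integrable function of $Z$ with the same conditional expectation given $Y$. The space (B.2) contains the oracle scores and lies in $\mathcal T_{\rm free}$. Hence $V_{\rm orac}\le V_{\rm NAMI}\le V_{\rm free}$.

We also use the following observation.

**(Q)** A pair of centered polynomials $g_w$ of degree at most 2, with $E_0[g_0\mid U]=E_1[g_1\mid U]$, has the form $D\,E_w[g_w\mid Z]+\sum_jD_ju_j+\chi_w$.

Such a pair is the score of a change in the means and covariances of $\xi$ that acts on $U$ equally in both arms. Separating means, standard deviations, and correlations gives the stated form.

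### Proof of Theorem 2

The bound $\kappa V_{\rm orac}$ follows from Theorem 1 and $V_{\rm reg}=V_{\rm orac}$.

Let $s=\sum_{k\ge1}s_kH_k$. Among all $v$ with $E[v\mid U]=0$ and $E[v\mid Z]=s$, the smallest norm is attained by

$$v=\sum_ks_k\frac{H_k(Z)-E[H_k(Z)\mid U]}{1-r^k},\qquad\|v\|^2=\sum_k\frac{s_k^2}{1-r^k}.\tag{B.3}$$

This function satisfies both constraints. It is a function of $Z$ plus a function of $U$, so it is orthogonal to the difference of any two solutions.

By (B.1) and (B.3), the constant in Lemma 2 can be replaced by $\sup_k(1-r^k)A_k$. Convexity of $j\mapsto r^j$ gives

$$(1-r^k)A_k=1-r^k+\frac1k\sum_{j=1}^kr^j\le1+\frac{r-r^k}2\le1+\frac r2.$$

Repeating the proof of Theorem 1 gives the bound $(1+R^2/2)V_{\rm orac}$.

*Exact variances.* Let the outcome be continuous and uncensored. The shift score is

$$\psi(z)=-(G''/G')\big(G^{-1}(\Phi(z))\big)=\sum_{k\ge1}\psi_kH_k(z).$$

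A centered pair with $\dot\tau=1$ has information $\pi_0\pi_1\|v\|^2$, where $v=g_1-g_0$. In the model-free case, $v$ ranges over all functions with $E[v\mid U]=0$ and $E[v\mid Z]=\psi$. For NAMI, $v=D\psi+\chi_1-\chi_0$, so only the component of degree 2 can vary. By (Q), that component can be taken equal to the one in (B.3). Therefore

$$\frac1{\pi_0\pi_1V_{\rm free}}=\sum_k\frac{\psi_k^2}{1-r^k},\qquad\frac1{\pi_0\pi_1V_{\rm NAMI}}=\frac{\psi_2^2}{1-r^2}+\sum_{k\ne2}A_k\psi_k^2.\tag{B.4}$$

*Construction of links.* Every bounded, continuous, nondecreasing, centered $\psi\ne0$ is the shift score of a link allowed in (1). To see this, put

$$\iota(a)=\int_{\Phi^{-1}(a)}^\infty\psi\phi.$$

This function is concave and Lipschitz, positive on $(0,1)$, and zero at the endpoints. The solution of $G'=\iota(G)$ with $G(0)=1/2$ is therefore a distribution function with a positive density. It satisfies $G''/G'=-\psi(\Phi^{-1}(G))$, which is nonincreasing. The density is thus log-concave, and its location-scale family has finite information.

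*Sharpness.* Take $\psi(z)=e^{\sqrt\lambda z}-e^{\lambda/2}$, for which $\psi_k^2=e^\lambda\lambda^k/k!$. Put $r=e^{-x_*/\lambda}$. Up to a common factor, the sums in (B.4) are expectations over a Poisson variable $N$ with mean $\lambda$, restricted to $N\ge1$.

As $\lambda\to\infty$, $N/\lambda\to1$ in probability. Hence, in probability,

$$A_N\to1+1/x_*,\qquad(1-r^N)^{-1}\to(1-e^{-x_*})^{-1}.$$

Both quantities are at most $1+\lambda/(x_*N)$. They are uniformly integrable, because

$$E[\lambda^2N^{-2};\,N\ge1]\le6\,E\Big[\frac{\lambda^2}{(N+1)(N+2)}\Big]\le6.$$

The ratio of the second sum in (B.4) to the first therefore tends to $\kappa$. For fixed $r$, both sums are continuous in $\psi\in L^2(\phi)$. Truncating and recentering $\psi$ gives admissible links with ratios arbitrarily close to $\kappa$. ∎

### Proof of Corollary 1

The terms with $k\le2$ in the two sums of (B.4) agree. For $k\ge3$, the inequality $1-r^k\le k(1-r)$ gives

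$$(1-r)\Big(A_k-\frac1{1-r^k}\Big)\le\frac{r-r^k}k\le0.13.$$

For the last step, the maximum over $r$ is $(1-1/k)k^{-k/(k-1)}$. This is below $0.129$ for $3\le k\le7$ and below $1/8$ for $k\ge8$. The first sum in (B.4) is at least $\psi_1^2/(1-r)$, so

$$\frac{V_{\rm free}}{V_{\rm NAMI}}\le1+0.13\,\frac{\|\psi\|^2-\psi_1^2-\psi_2^2}{\psi_1^2}.$$

For the probit link, $\psi=H_1$ and the ratio is 1.

For the logit link, $\psi=2\Phi-1$. The classical formula for Spearman's correlation of a normal pair gives $\sum_k\psi_k^2t^k=(2/\pi)\arcsin(t/2)$. Hence $\|\psi\|^2=1/3$, $\psi_1^2=1/\pi$, $\psi_2=0$, and $\psi_3^2=1/(24\pi)$. The bound is $1+0.13(\pi/3-1)<1.007$.

For the complementary log-log link, $\psi=-\log(1-\Phi)-1$ and $\|\psi\|=1$. Moreover,

$$\psi_1=\int\frac{\phi^2}{1-\Phi}\approx0.903,\qquad\psi_2=\frac1{\sqrt2}\int\frac{z\,\phi(z)^2}{1-\Phi(z)}\,dz\approx0.421.$$

The bound is below $1.002$. ∎

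The last two rows of the table in Section 2 follow from (B.4) with the logit coefficients. Its second row is $4\sum_k\psi_k^2(1-r^k)/\|\psi\|^4$.

### Proof of Theorem 3

*Part (a).* Take $g\in\mathcal T_{\rm free}$ to be a function of $(X,Y)$, so that $I(g)=\sum_w\pi_w\|g_w\|_w^2$. Define

$$g_w^\circ=(\Pi_1+\Pi_2)g_w+D\sum_{k\ge3}\Pi_kE_w[g_w\mid Z].$$

By (Q), this is a NAMI score with the same $\dot\tau$. By (B.1) and orthogonality of the degrees, $\|g_w^\circ\|_w^2\le A_3\|g_w\|_w^2$. Since $A_3$ increases with $r$, part (a) follows.

*Part (b), upper bound.* Given $g\in\mathcal T_{\rm free}$, let $u=E_w[g_w\mid U]$ and $s=s(g)$. Put $g_w^\circ=Ds_w+D_1u$. This is a NAMI score with the same $\dot\tau$.

Fix $w$ and $c$. Put $\tilde g=E_w[g_w\mid X,\mathcal G_c]$ and $\tilde s=E_w[\tilde g\mid Z]$. By Lemma 1, $g_w^\circ$ and $D\tilde s+D_1u$ have the same conditional expectation given $(X,\mathcal G_c)$. It suffices to prove $\|D\tilde s+D_1u\|^2\le3\|\tilde g\|^2$.

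Let $\rho$ be the correlation of $U$ and $Z$, so that $\rho^2=r$. Let $u_k$ and $\tilde s_k$ be the Hermite coefficients of $u$ and $\tilde s$. The two functions $H_k(U)\pm H_k(Z)$ are orthogonal, so Bessel's inequality gives

$$\|\Pi_k\tilde g\|^2\ge\sum_\pm\frac{(u_k\pm\tilde s_k)^2}{2(1\pm\rho^k)}.$$

Integration by parts gives $\langle D_1H_k,DH_k\rangle=-\rho^k/\{k(1-r)\}$. Together with $\|D_1H_k\|^2=A_k$, this yields

$$\|\tilde s_kDH_k+u_kD_1H_k\|^2=\sum_\pm\frac{(u_k\pm\tilde s_k)^2}2\Big(1+\frac{r\mp\rho^k}{k(1-r)}\Big).$$

The ratio of corresponding coefficients is

$$(1\pm\rho^k)\Big(1-\frac1k\Big)+\frac{1-r^k}{k(1-r)}\le3-\frac2k.$$

Summing over $k$ proves the bound.

*Examples with reversed association.* Take $\pi_0=\pi_1=1/2$, $\tau=0$, and $m_1=-m_0$. Let the outcome be continuous and uncensored, with linear $h$ and odd $\psi$. The distribution of $(U,Z)$ in arm 0 is then that of $(U,-Z)$ in arm 1.

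It follows that $g_w=(w-\frac12)\psi(Z)$ belongs to $\mathcal T_{\rm free}$, with $\dot\tau=1$. Thus $V_{\rm free}\ge4/\|\psi\|^2$, which is the unadjusted variance.

For a NAMI score $g$ with $\dot\tau=1$, put $g^*(u,z)=\{g_1(u,z)+g_0(u,-z)\}/2$. Convexity gives $I(g)\ge\|g^*\|_1^2$. For odd $k$, (B.2) shows that $\Pi_kg^*$ equals $\frac12\psi_kDH_k$ plus a linear combination of the covariate scores $D_jH_k$. Let $\delta_k$ be the squared distance from $DH_k$ to their span. Then

$$\frac{V_{\rm free}}{V_{\rm NAMI}}\ge\frac{\sum_k\psi_k^2\delta_k}{\sum_k\psi_k^2}.\tag{B.5}$$

*Part (b), sharpness.* With one covariate,

$$\delta_k=A_k-\frac{r^k}{k^2(1-r)^2A_k}\longrightarrow3-\frac2k\qquad(r\to1).$$

By Fatou's lemma, the lower limit of (B.5) is at least $\sum_k\psi_k^2(3-2/k)/\|\psi\|^2$. For $\psi(z)=\sinh(\sqrt\lambda z)$, the weights are proportional to $\lambda^k/k!$ on odd $k$. The expression therefore tends to 3 as $\lambda\to\infty$. It is continuous in $\psi\in L^2(\phi)$, so symmetric truncation gives admissible links with ratios arbitrarily close to 3.

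*Part (c).* Let $U_1$ and $U_2$ be independent, and put $S=(U_1+U_2)/\sqrt2$. In arm 1, let $Z=\sqrt r\,S+\sqrt{1-r}\,\varepsilon$. The polynomial $f=\varepsilon U_1U_2$ has norm 1. Integration by parts gives $E[fD_jH_3]=0$ for $j=1,2$, and

$$E[fDH_3]=\frac{E[H_2(Z)U_1U_2]}{\sqrt{3(1-r)}}=\frac r{\sqrt{6(1-r)}}.$$

Hence $\delta_3\ge r^2/\{6(1-r)\}$. For the logit link, $\psi_3^2/\|\psi\|^2=1/(8\pi)$, and (B.5) gives the claim. ∎

## C. Proof of Theorem 4

Let $\mathcal H$ be the space of centered, square-integrable, $\sigma(X,\mathcal G_{y^*})$-measurable pairs $g$ with $E_0[g_0\mid X]=E_1[g_1\mid X]$. Complete follow-up has positive probability, so $I$ is equivalent to the squared $L^2$ norm on $\mathcal H$. Thus $\mathcal H$ is a Hilbert space under the associated bilinear form $I(\cdot,\cdot)$.

*Influence functions.* Fix an arm $w$ and a grid point $y$. Let $K_w(t)=P(C\ge t\mid W=w)$, and consider the martingale

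$$N_t=P_w(Y\le y\mid X,\mathcal G_t)=1-1(Y>t\wedge y)\,\frac{1-F_w(y\mid X)}{1-F_w(t\wedge y\mid X)}.$$

The usual efficient influence function for $F_w(y)$ (Robins and Rotnitzky 1992) can be written as

$$\varphi_{wy}=\frac{1(W=w)}{\pi_w}\int_{t\le C}\frac{dN_t}{K_w(t)}+F_w(y\mid X)-F_w(y).\tag{C.1}$$

It is the observed version of the element $e_{wy}\in\mathcal H$ obtained by integrating up to $y^*$. The martingale isometry and $P(C\ge t\mid W=w)=K_w(t)$ give

$$I(e_{wy},g)=E_w[g_w1(Y\le y)],\qquad g\in\mathcal H.\tag{C.2}$$

By the Kaplan–Meier expansion (Andersen et al. 1993, Section IV.3), $\hat F_w(y)$ is asymptotically linear. Its influence function is (C.1) with $X$ replaced by its stratum.

Since $K_w\le1$, a linear combination of these influence functions with coefficients $a_{wj}$ has variance at least

$$\sum_wE\operatorname{Var}_w\Big(\sum_ja_{wj}1(Y\le y_j)\,\Big|\,\text{stratum}\Big).$$

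The positivity condition therefore makes their covariance matrix nonsingular. Greenwood's formula and the empirical between-stratum covariance estimate this matrix consistently. The delta method and generalized least squares give the first assertion.

*Refining the strata.* Under (3), each grid interval has positive probability given $X$. Hence positivity holds, and the covariance matrix $\Gamma$ of the functions (C.1) is also nonsingular.

Take nested finite partitions generating $\sigma(X)$. By martingale convergence, the stratified version of $N_t$ converges almost surely to $N_t$ for every $t$. Write $1/K_w(t)=1+\nu([-\infty,t))$ for $t\le y^*$, where $\nu$ is a finite measure. Then

$$\int_{t\le C}\frac{dN_t}{K_w(t)}=N_C-N_{-\infty}+\int_{t<C}(N_C-N_t)\,\nu(dt).$$

Since $0\le N_t\le1$, the stratified influence functions converge to (C.1) in $L^2$.

Let $J$ be the Jacobian of the values $F_w(y_j)$ with respect to $\theta=(\vartheta,\tau)$. The reciprocal of the asymptotic variance of $\hat\tau$ converges to

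$$\min_{\dot\theta:\ \dot\tau=1}(J\dot\theta)^\top\Gamma^{-1}(J\dot\theta).$$

By (C.2), this equals the minimum of $I(g)$ over all $g\in\mathcal H$ and $\dot\theta$ satisfying

$$\dot\tau=1,\qquad E_w[g_w1(Y\le y_j)]=\nabla_\theta F_w(y_j)^\top\dot\theta\quad\text{for all }w,j.\tag{C.3}$$

*Refining the grid.* Choose nested grids whose indicators generate $\mathcal G_{y^*}$ up to null sets. The minima increase along this sequence. They are at most $1/V_{\rm free}$, which is finite because $\mathcal T_{\rm free}$ contains the oracle scores.

The minimizers $g$ are therefore bounded in $\mathcal H$. The corresponding vectors $\dot\theta$ are bounded too, because the first grid identifies $\theta$. A weak limit point $(g,\dot\theta)$ satisfies (C.3) on all grids, and $I(g)$ is at most the limit of the minima.

Let $s\in\mathcal S$ be the marginal score in direction $\dot\theta$. Then $E_w[g_w\mid\mathcal G_{y^*}]=E_w[s_w\mid\mathcal G_{y^*}]$. By Lemma 1, the pair

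$$g_w+D\big(s_w-E_w[g_w\mid T]\big)$$

lies in $\mathcal T_{\rm free}$, has $\dot\tau=1$, and has the same information as $g$. Hence $I(g)\ge1/V_{\rm free}$, and the minima converge to $1/V_{\rm free}$. Choosing first the grid and then the strata sufficiently fine completes the proof. ∎
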